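# Truthful Tournaments for Peer Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer prediction rewards answers that cannot be verified, and principals often want to pay these rewards by rank. Zhang, Xu, Pennock and Schoenebeck (2025) observed that stochastic dominance of an agent's score does not make a tournament truthful, because scores are correlated. They left the design of truthful tournaments open.

We solve this problem for any $N\ge3$ agents and any finite signal space. Our mechanism has no ground truth and no knowledge of the prior, and it always outputs a complete ranking. Under every prior, an agent's rank under truth-telling stochastically dominates her rank under any misreport, even one chosen after she sees all her signals. The mechanism orders the agents by determinant mutual information, to within $\varepsilon$ and with probability $1-\delta$, from $O(\varepsilon^{-2}\log(N/(\varepsilon\delta)))$ shared questions. For constant $\delta$ and small $\varepsilon\ge1/N$, this is optimal even without incentive constraints. By contrast, mechanisms that respond only to pairwise correlations need $\Omega(N)$ questions. We also characterize the information measures by which agents can be ranked truthfully, and show that $O(\log N)$ questions suffice for each of them.

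## 1 Introduction

A peer prediction mechanism evaluates an agent by comparing her answers with those of other agents. The evaluation often matters only through a ranking. A platform gives a bonus to its best annotators, a course grades on a curve, or a leaderboard orders models on questions with no answer key. Paying by rank fixes the budget in advance, and it can buy effort more cheaply than linear payments [17].

Standard mechanisms make truth-telling maximize the **expected score**. Zhang, Xu, Pennock and Schoenebeck [19] strengthened this to *SD-truthfulness*, under which truth-telling gives a stochastically dominant **score distribution**. They conclude by noting that this is still too weak for tournaments, and ask for mechanisms whose incentives survive ranking.

There are three obstacles. An agent can misreport to change how her score correlates with her rivals' scores. She also serves as a reference for those rivals, so she can lower their scores. Finally, ranks are in fixed supply, so any correction to one agent's incentives must be paid for by another.

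### 1.1 Our Results

We call a mechanism *rank-truthful* if, under every prior, truth-telling maximizes the probability of finishing in the top $r$ for all $r$ at once. Truth-telling is then an equilibrium for every monotone prize schedule and every increasing utility function.

Our main result (Theorem 6.4) is that **exact rank-truthfulness is compatible with ranking all $N$ agents accurately from $O(\log N)$ shared questions**. The ranking can follow any continuous information measure that vanishes on singular joint distributions. This includes determinant mutual information (DMI) for any signal space. For binary signals it includes every information measure, Shannon's among them.

**These hypotheses are necessary** (Proposition 6.5). With two agents, rank-truthful mechanisms are trivial. No other information measure can be implemented for all $N\ge 3$. For DMI, $\Omega(\varepsilon^{-2}\log N)$ questions are needed even from honest agents.

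The natural approach would be to remove the correlation between scores, for instance by giving each pair of agents its own questions. We prove that **every such approach needs exponentially more questions** (Theorem 4.2). Our mechanism keeps the correlation. It runs a simple noisy tournament, and with small probability it substitutes a lottery that removes the remaining gains from manipulation.

| Mechanism | Rank-truthful | Questions |
|---|---|---|
| Any mechanism | Not required | $\Omega(\varepsilon^{-2}\log N)$ |
| Any pairwise mechanism | Not required | $\Omega(N)$ |
| Repaired tournament [this paper] | Exactly, for all priors | $O(\varepsilon^{-2}\log(N/\varepsilon))$ |

*Table 1: Ranking by DMI, for a fixed signal space, small $\varepsilon$ and constant failure probability.*

## 2 Related Work

Peer prediction originates with Miller, Resnick and Zeckhauser [11], and its multi-task form with Dasgupta and Ghosh [3]. Kong and Schoenebeck [9] proposed paying agents an information measure. Kong [7] showed that determinants make this possible with finitely many questions and no knowledge of the prior. Frongillo [5] proved that her mechanism resists deviations that depend on the whole signal vector, a class studied earlier in [18]. We use their determinant identities, as well as a recent theorem of Kong [8] on polynomial information measures.

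These results concern expected payments. The stochastic dominance guarantees of [19] and [2] concern an agent's own score. The closest work on ranks is by Zhang and Schoenebeck [17], who analyze peer prediction tournaments in a Gaussian model of scores and propose adding noise to preserve truthfulness. We know of no earlier accurate tournament that is exactly truthful for arbitrary unknown priors.

Forecasting competitions have a related incentive problem [10], although there the outcomes are observed and no contestant is a reference for another. The event lotteries of Witkowski et al. [16] select a winner truthfully. Frongillo et al. [6] show that these lotteries need $\Theta(N\log N)$ events, and that $O(\log N)$ events suffice for approximate truthfulness.

Several of our tools are borrowed. The analysis of noise in Section 5 builds on the stability argument of [6] and on the observation of Pomatto, Strack and Tamuz [14] that noise turns strict incentives into stochastic dominance. Mixing an approximately truthful mechanism with a strictly truthful one appears in Nissim, Smorodinsky and Tennenholtz [13]. Charging a reward to agents who cannot affect it is classical [1, 11]. These tools do not suffice here, because strict incentives vanish near singular priors. The new step is the balancing construction of Section 6.2.

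## 3 Model

There are $N$ agents who answer the same $n$ questions. Signals lie in $\Sigma=\{1,\dots,c\}$, where $c\ge2$ is a constant. On each question the signal profile is drawn independently from an arbitrary prior $\mu$ on $\Sigma^N$. Agent $i$ observes $x_i\in\Sigma^n$ and reports $\hat x_i\in\Sigma^n$. A mechanism maps the reports to a random ranking without ties, with rank 1 the best. It does not know $\mu$.

Let $\Delta$ be the set of $c\times c$ probability matrices, with the entrywise $\ell_1$ norm $\|\cdot\|$. We write $J_{ik}\in\Delta$ for the joint law of the signals of $i$ and $k$ on one question. A *channel* is a column-stochastic $c\times c$ matrix $\theta$. If $i$ passes each signal through $\theta$, then $J_{ik}$ becomes $\theta J_{ik}$. An *edge* is an unordered pair of agents.

### 3.1 Truthful Guarantees

A vector $x\in\Sigma^n$ is *rich* if it contains every signal at least twice. A *relabeling* of $x$ applies one permutation of $\Sigma$ to all its entries.

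**Definition 3.1.** A mechanism is *rank-truthful* if the following holds when the other agents report truthfully. For every prior, agent $i$, signal vector $x$ of positive probability, report $x'$ and cutoff $r<N$,
$$\Pr(\mathrm{rank}_i\le r\mid x_i=x;\ i\text{ reports }x)\ \ge\ \Pr(\mathrm{rank}_i\le r\mid x_i=x;\ i\text{ reports }x').$$
It is *strictly* rank-truthful if the inequality is strict whenever $x$ is rich, some $J_{ik}$ is nonsingular, and $x'$ is not a relabeling of $x$.

Randomized deviations are covered by averaging. If other agents apply channels to their signals, they merely change the prior, so truth-telling remains a best response.

### 3.2 Accuracy

A uniformly random ranking is rank-truthful, so we also require the ranking to reflect information.

**Definition 3.2.** An *information measure* is a continuous function $I:\Delta\to[0,\infty)$ that vanishes on product distributions and satisfies $I(J^\top)=I(J)$ and $I(\theta J)\le I(J)$ for all channels $\theta$. It is *admissible* if it vanishes on all singular matrices.

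DMI, defined by $I(J)=|\det J|$, is admissible. For $c=2$, every information measure is admissible, including Shannon mutual information and the measure behind correlated agreement [15]. For any $c$ and $I$, the measure $\min\{I,K|\det|\}$ is admissible and equals $I$ wherever $|\det J|\ge(\max I)/K$.

**Definition 3.3.** The *quality* of agent $i$ is $q_i=\frac1{N-1}\sum_{k\ne i}I(J_{ik})$. A mechanism is *$(\varepsilon,\delta)$-accurate* if, for every prior and under truthful reporting, the following event has probability at least $1-\delta$: for all $i,j$ with $q_i>q_j+\varepsilon$, agent $i$ is ranked above agent $j$.

Accuracy plays the role that sensitivity plays in [19]. For example, suppose that all pairs have joint law $J$, and one agent works on each question only with probability $p$ and otherwise guesses. Her DMI quality falls below everyone else's by $\frac{N-2}{N-1}(1-p^{c-1})|\det J|$. Once this exceeds $\varepsilon$, she finishes last with probability at least $1-\delta$.

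## 4 Prior Approaches

### 4.1 Ranking SD-Truthful Scores

**Is it enough to sort SD-truthful scores?** It is not, for the same reason as in forecasting competitions [10].

**Example 4.1.** Three contestants observe the same uniform bit on a single question. A fourth agent, who is not eligible for the prize, agrees with that bit with probability $0.6$, whatever its value. Each contestant scores 1 for matching the fourth agent, which is an SD-truthful rule. With ties broken at random, a truthful contestant wins with probability $1/3$. By flipping her report she wins with probability $0.4$.

### 4.2 Removing the Correlation

Call a mechanism *pairwise* if, under truthful reporting, the law of each agent's rank depends on $\mu$ only through the matrices $J_{ik}$. This includes every mechanism that assigns each question in advance to one pair of agents, as a tournament version of the partitioning in [19] would. It also includes event lotteries that award one point per block of questions, with probabilities affine in pair scores.

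**Can a pairwise mechanism be efficient?** It cannot.

**Theorem 4.2.** *Let $N\ge 3$, $\varepsilon<2^{-c-1}c^{-c}$ and $\delta<1/2$. A pairwise mechanism that is $(\varepsilon,\delta)$-accurate for DMI needs $n\ge(N-3)/4$ questions.*

Intuitively, the rank of a middling agent counts the agents better than her, and a low-degree polynomial cannot determine the parity of this count. The proof is in Appendix A.6.

## 5 A Noisy Tournament

We first build a tournament in which manipulation gains exponentially little. Each edge receives a weight that is credited equally to both endpoints. An agent can therefore lower a rival's score only at an equal cost to her own.

### 5.1 Regular Scores

We replace $I$ by a nearby function that penalizes misreports with a margin. Given $\rho>0$, a channel is *near* if all its diagonal entries are at least $1-\rho$. It is *far* if no permutation of its rows is near.

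Let $J_a$ denote row $a$ of $J$, and let $\mathbf 1_a$ be the $a$-th unit vector. Put
$$V^J_{a,a'}=(\mathbf 1_a-\mathbf 1_{a'})\,J_a/\|J_a\| .$$
This is the expected direction in which the joint distribution moves when a false report $a'$ is corrected to the true signal $a$.

**Definition 5.1.** Let $0<\gamma\le1/2$. Let $F:\Delta\to\mathbb R$ be 1-Lipschitz and invariant under transposition and row permutations. We call $F$ *$\gamma$-regular* if the following hold for some $\rho>0$.

- **(R1)** If $F(J)>0$, then $|\det J|\ge\gamma$.
- **(R2)** If $\theta$ is far, then $F(\theta J)\le\max\{F(J),0\}-\gamma$ for all $J$.
- **(R3)** Every $J$ is weak or strong, in the following sense.
  - *Weak:* $F(\theta J)\le-\gamma$ for all near $\theta$.
  - *Strong:* $J$ has no zero row. At every point within distance $\gamma$ of some $\theta J$ with $\theta$ near, $F$ is $C^2$, $|D^2F[U,V]|\le\|U\|\|V\|/\gamma$, and $DF[V^J_{a,a'}]\ge\gamma$ for all $a\ne a'$.

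**Lemma 5.2.** *For every admissible $I$ and $\varepsilon\in(0,1)$, there are $\gamma,\Lambda>0$ and a $\gamma$-regular $F$ with $|\Lambda\max\{F,0\}-I|\le\varepsilon/4$ and $\Lambda\gamma\le\varepsilon/12$. For DMI one can take $F=|\det|-\varepsilon/8$, $\Lambda=1$ and $\gamma=\varepsilon/(1280c)$.*

We defer the proof to Appendix A.1, and fix such an $F$ from now on.

### 5.2 The Tournament

Let $n=5\ell$, where $c$ divides $\ell$. A *layout* is an ordering of the questions. It cuts them into five consecutive batches of size $\ell$, numbered $0,\dots,4$. This section uses only batch 0.

Set
$$b=80/\gamma,\qquad \chi(z)=\min\{1,\exp((z-\gamma\ell)/b)\},\qquad \varphi(y)=\int_0^{\max\{y,0\}}\chi(z)\,dz .$$
For an edge $e$, let $\hat J_e$ be the empirical joint distribution of its endpoints' reports on batch 0. Define weights and scores by
$$w_e=\varphi\big(\ell F(\hat J_e)\big),\qquad s_i=\frac1{N-1}\sum_{e\ni i}w_e .$$
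An edge is *active* if $w_e>0$, that is, if $F(\hat J_e)>0$. The *noisy tournament* draws independent Laplace variables $\xi_i$ of scale $b$, and ranks the agents in decreasing order of $s_i+\xi_i$.

Throughout, $C$ is a sufficiently large constant depending only on $c$. We assume $\ell\ge C/\gamma^2$ and write
$$\eta=CN^2\ell\exp(-\gamma^2\ell/C).$$

**Proposition 5.3.** *For every layout, the noisy tournament is $(\varepsilon,\eta)$-accurate and satisfies the inequality of Definition 3.1 up to an additive error $\eta$.*

The idea is that the noise makes an agent's chance of being on the margin at any cutoff almost independent of any single question. This holds however her rivals' signals are correlated. On each question she therefore cares almost only about expected edge weights. The proof is in Appendix A.2.

## 6 The Repaired Tournament Mechanism

We now remove the error $\eta$. Fix an agent $i$ with signal vector $x$ and report $x'$. All expectations in the incentive analysis are conditional on $x_i=x$, with the other agents truthful.

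Let $P_k(a,a')$ be the probability that $k$ observes $a'$ on a question where $i$ observes $a$. Put
$$\kappa_k=\begin{cases}(\det P_k)^2&\text{if $x$ is rich},\\0&\text{otherwise},\end{cases}\qquad\quad \kappa=\max_{k\ne i}\kappa_k .$$
A determinant-based lottery will penalize misreports in proportion to $\kappa$. However, $\kappa$ can be arbitrarily small. It can even be zero for an agent with useful knowledge, such as the parity of several rivals' signals. We must therefore make the gain from manipulation proportional to $\kappa$ too, for all agents at once, while still filling each rank exactly once.

### 6.1 Sign Tests

For $z\in\Sigma^c$, let $\operatorname{sgn}(z)$ be the sign of $z$ if it is a permutation of $\Sigma$, and 0 otherwise. For an ordered tuple $T$ of $c$ distinct questions, the Leibniz formula gives the identity used in [5, 7]:
$$\mathbb E[\operatorname{sgn}(x_k|_T)]=\operatorname{sgn}(x|_T)\det P_k. \tag{1}$$
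Rows of $P_k$ for signals of probability zero may be chosen arbitrarily.

Cut each of batches $1,\dots,4$ into consecutive blocks of $c$ questions. For an edge $e=\{j,k\}$, let $Z_e^{(m)}$ be the average of $\operatorname{sgn}(\hat x_j|_T)\operatorname{sgn}(\hat x_k|_T)$ over the blocks $T$ of batch $m$. Define two *tests* with values in $\{-1,0,1\}$:
$$g_e=\operatorname{sign}\big(Z_e^{(1)}Z_e^{(2)}\big),\qquad h_e=\operatorname{sign}\big(Z_e^{(3)}Z_e^{(4)}\big).$$
Given the reports, a layout is *good* if $g_e=h_e=1$ for every active edge, and *bad* otherwise.

**Lemma 6.1.**
*(a) For every profile of reports, at most an $\eta$ fraction of layouts is bad.*
*(b) For every layout, report $x'$ and edge $e\ni i$, both $|\mathbb E g_e|$ and $|\mathbb E h_e|$ are at most $n^2\kappa$.*

The proof is in Appendix A.3. By (a), multiplying a quantity by the test of an active edge rarely changes it. By (b), doing so introduces a factor $\kappa$ in its expectation, provided the quantity is computed from other batches.

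### 6.2 Balancing the Ranks

Fix the noise $\xi$ and a layout. For any vector $w'$ of edge weights, let $\Pi(w')$ be the permutation matrix of the resulting noisy ranking. Its row $\Pi_i(w')$ is the indicator vector of $i$'s rank. Let $w^{-i}$ be $w$ with the weights of $i$'s edges set to zero, and put
$$D_i^-=\Pi_i(w^{-i})-\Pi_i(0),\qquad D_i^+=\Pi_i(w)-\Pi_i(w^{-i}).$$

Fix an order on the edges. Let $e^\circ$, $e_i^+$ and $e_i^-$ be the first active edge among all edges, among those containing $i$, and among those avoiding $i$, respectively. If one of these families has no active edge, take its first edge. Define
$$A_i=\Pi_i(0)+g_{e_i^-}D_i^-+g_{e_i^+}D_i^+ .$$
Only the last term depends on $i$'s report, and it carries a test on one of her own edges.

The rows $A_i$ need not fill each rank exactly once. Their imbalance is
$$R=\sum_j\big(A_j-\Pi_j(0)\big)=\sum_e g_eB_e,\qquad\text{where}\quad B_e=\sum_{j:\,e_j^-=e}D_j^-+\sum_{j:\,e_j^+=e}D_j^+ .$$
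We cannot simply charge $g_eB_e$ to the endpoints of $e$. Although $R$ vanishes on good layouts, its summands need not, so such charges would create new incentives.

The second test resolves this. Write
$$R=h_{e^\circ}R+\sum_e(1-h_{e^\circ})\,g_eB_e .$$
Every piece on the right is a test multiplied by a quantity that uses other batches and vanishes on good layouts. The test is $h_{e^\circ}$ in the first piece and $g_e$ in the others. We charge each piece equally to the endpoints of the tested edge:
$$L_i=A_i-\frac12\sum_{e\ni i}\Big(\mathbf 1[e=e^\circ]\,h_eR+(1-h_{e^\circ})\,g_eB_e\Big). \tag{2}$$

Let $L$ be the matrix with rows $L_i$. For a row vector $v$, write $\langle v\rangle_r=v_1+\dots+v_r$.

**Lemma 6.2.**
*(a) Every row and column of $L$ sums to 1. On good layouts, $L=\Pi(w)$. On all layouts, the entries and partial row sums of $L-\Pi(w)$ have absolute value at most $5N$.*
*(b) With random noise and a uniformly random layout, reporting $x'$ instead of $x$ raises $\mathbb E\langle L_i\rangle_r$ by at most $22Nn^2\eta\kappa$.*

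The proof is in Appendix A.4. The matrix $L$ may have negative entries, but its average over layouts is close to a doubly stochastic matrix for *every* profile of reports. A small amount of the following lottery absorbs both the negative entries and the gain in (b).

**Lemma 6.3.** *For $N\ge3$, there is a doubly stochastic matrix $Q$, computed from the reports, whose entries are all at least $1/(2N)$. It is unchanged when an agent relabels her report. If $x'$ is not a relabeling of $x$, then reporting $x'$ lowers $\mathbb E\langle Q_i\rangle_r$ by at least $\kappa/(8N^2n^{4c})$ for every $r<N$.*

We construct $Q$ in Appendix A.5.

### 6.3 The Mechanism

Let $\alpha=\delta/2$, and choose $\ell$ large enough that
$$\eta\le\frac{\alpha}{200N^3n^{4c+2}}. \tag{3}$$
The **repaired tournament** draws $\xi$ and then proceeds as follows.

- With probability $1-\alpha$, it outputs the noisy ranking for a uniformly random layout.
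- With probability $\alpha$, it outputs a random ranking whose matrix of rank probabilities is
$$Q'=Q+\frac{1-\alpha}{\alpha}\cdot\frac1{n!}\sum_{\text{layouts}}\big(L-\Pi(w)\big).$$

**Theorem 6.4.** *Let $I$ be admissible, $N\ge3$ and $\varepsilon,\delta\in(0,1/3]$. The repaired tournament is strictly rank-truthful and $(\varepsilon,\delta)$-accurate, with $n=O_{I,\varepsilon}(\log(N/\delta))$ questions. For DMI,*
$$n=O_c\Big(\frac1{\varepsilon^2}\log\frac N{\varepsilon\delta}\Big).$$

*Proof.* We first check that the mechanism is well defined. By Lemmas 6.1(a) and 6.2(a), the matrix $Q'-Q$ has zero row and column sums, and its entries have absolute value at most $5N\eta/\alpha\le1/(2N)$. So $Q'$ is doubly stochastic. By the Birkhoff–von Neumann theorem, it is the rank probability matrix of a random ranking.

By Proposition 5.3, accuracy fails with probability at most $\alpha+\eta\le\delta$.

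The overall rank probability matrix is $(1-\alpha)\mathbb EL+\alpha\mathbb EQ$. Relabeling a report changes neither the weights, the tests nor $Q$, so it leaves this matrix unchanged. For any other misreport, Lemmas 6.2(b) and 6.3 and condition (3) show that $\Pr(\mathrm{rank}_i\le r)$ falls by at least
$$\kappa\Big(\frac{\alpha}{8N^2n^{4c}}-22Nn^2\eta\Big)\ \ge\ \frac{\alpha\kappa}{100N^2n^{4c}} .$$
This is nonnegative. It is positive when $x$ is rich and some $J_{ik}$ is nonsingular.

Finally, (3) holds for some $\ell=O_c(\gamma^{-2}\log(N/(\gamma\delta)))$. By Lemma 5.2, $\gamma$ depends only on $I$ and $\varepsilon$, and $\gamma=\Omega_c(\varepsilon)$ for DMI. ∎

### 6.4 Optimality

**Proposition 6.5.**

*(a) If $N=2$, a rank-truthful mechanism has the same distribution of rankings under every prior.*

*(b) If the information measure $I$ is not admissible, then for $N=3$, $\delta<1/2$ and small enough $\varepsilon$, no rank-truthful mechanism is $(\varepsilon,\delta)$-accurate, whatever the value of $n$.*

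*(c) For $N\ge3$ and $\varepsilon$ below a constant depending on $c$, every mechanism that is $(\varepsilon,1/3)$-accurate for DMI needs $n=\Omega_c(\varepsilon^{-2}\log N)$.*

The proof is in Appendix A.6. Together with Theorem 6.4, this shows that **an information measure has arbitrarily accurate rank-truthful tournaments for all $N\ge3$ if and only if it is admissible**.

## 7 Conclusion and Future Work

Agents can be ranked against one another, without ground truth or knowledge of the prior, so that no misreport improves anyone's chance of reaching any cutoff. The number of questions grows with $N$ at the same logarithmic rate as for honest agents.

Several questions remain. Our guarantee concerns unilateral deviations, and does not exclude collusion or uninformative equilibria. The constants are large, and since DMI is at most $c^{-c}$, useful values of $\varepsilon$ shrink quickly with $c$. The repair is rarely invoked, but it averages over all layouts, and we have not given an efficient implementation. We also do not know the best dependence on $\varepsilon$ for general measures.

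## Appendix A: Additional Proofs

### A.1 Regular Scores

*Proof of Lemma 5.2.*

**Facts about determinants.** A minor of a matrix in $\Delta$ is at most the product of its row sums in absolute value. So the first and second partial derivatives of $\det$ are bounded by 1 on $\Delta$, and $|\det J|\le\|J_a\|$ for each $a$. Likewise, $|\det\theta|\le1$ for every channel. Let $\rho\le1/(10c)$.

If $\theta$ is far, then
$$|\det\theta|\le1-\rho/2. \tag{4}$$
Indeed, if some column has all entries below $1-\rho$, Hadamard's inequality gives $|\det\theta|\le\sqrt{1-\rho}$. Otherwise two columns have an entry of at least $1-\rho$ in the same row. Their difference has norm at most $2\rho$, so $|\det\theta|\le2\rho$.

If $\theta$ is near, then $\theta-\mathrm{Id}$ has $\ell_1$ operator norm at most $2\rho$. Hence $|\det\theta|\ge(1-2\rho)^c\ge4/5$, and the entries of $\theta^{-1}-\mathrm{Id}$ are at most $1/9$ in absolute value. For nonsingular $J$, Jacobi's formula shows that the derivative of $|\det|$ at $\theta J$ in direction $V^J_{a,a'}$ is
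$$|\det(\theta J)|\,\frac{(\theta^{-1})_{aa}-(\theta^{-1})_{aa'}}{\|J_a\|}\ \ge\ \frac{|\det J|}2. \tag{5}$$

**Construction.** Let $\tau=\varepsilon/8$. We take
$$F=\frac{H+\lambda|\det|-\tau}{\Lambda},\qquad \Lambda=K+\lambda,\qquad d=\frac{\tau}{4\Lambda},$$
where $H$ is smooth and $K$-Lipschitz. For DMI, take $H=0$, $K=0$, $\lambda=1$, $\rho=1/(10c)$ and $\gamma=d\rho/4$. All terms involving $K$ below then vanish.

For general $I$, take $\lambda=\tau$ and define
$$I_K(J)=\min\Big\{K|\det J|,\ \min_{J'\in\Delta}\big(I(J')+K\|J-J'\|\big)\Big\}.$$
Channels contract $\|\cdot\|$, so $I_K$ is a $K$-Lipschitz information measure. By continuity and admissibility, $I_K$ increases pointwise to $I$ as $K\to\infty$. By Dini's theorem, we can fix $K$ with $|I-I_K|\le\tau/2$.

Choose $\rho\le1/(10c)$ with $20K\rho/d\le\lambda d/8$. Then choose $\sigma\in(0,\rho]$ with $4K\sigma\le\lambda d\rho/4$. Let $U$ be a random matrix whose density is smooth, compactly supported in the relative interior of $\Delta$, and invariant under transposition and row permutations. Put
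$$H(J)=\mathbb E\,I_K\big((1-\sigma)J+\sigma U\big).$$
This function is smooth, $K$-Lipschitz and has the required invariances. It satisfies $|H-I_K|\le2K\sigma\le\tau/4$. Finally, choose
$$\gamma\le\min\{\rho,\ d/8,\ \lambda d\rho/(4\Lambda),\ \varepsilon/(12\Lambda)\}$$
so small that $1/\gamma$ bounds the second derivatives of $(H\pm\lambda\det)/\Lambda$. The choice for DMI also meets these conditions.

In both cases $|\Lambda F-I|\le2\tau=\varepsilon/4$. Since $I\ge0$, the same bound holds for $\Lambda\max\{F,0\}$.

**The case $|\det J|<d$.** For every channel $\theta$,
$$\Lambda F(\theta J)\le\Lambda d+\tau/4-\tau=-\tau/2 .$$
So $F(\theta J)\le-2d\le-\gamma$. This proves (R1), proves (R2) for such $J$, and shows that such $J$ is weak.

**The case $|\det J|\ge d$.** For far $\theta$, monotonicity of $I_K$ and (4) give
$$\Lambda F(\theta J)\le\Lambda F(J)+4K\sigma-\lambda d\rho/2\le\Lambda(F(J)-\gamma).$$
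This proves (R2).

It remains to show that $J$ is strong. Let $\theta$ be near, let $\|J'-\theta J\|\le\gamma$, and write $V=V^J_{a,a'}$. Since $|\det(\theta J)|\ge4d/5>\gamma$, the determinant has constant sign on this ball, so $F$ is smooth there. By (5), the derivative of $|\det|$ at $J'$ in direction $V$ is at least $d/2-2\gamma\ge d/4$.

Now consider $J''=(1-\sigma)J'+\sigma U$. It lies within $2\rho+\gamma+2\sigma\le5\rho$ of $J$. Since $\|J_a\|\ge d$, we have $\|V-V^{J''}_{a,a'}\|\le20\rho/d$. A small move from $J''$ in direction $-V^{J''}_{a,a'}$ is the application of a channel, so it does not increase $I_K$. A move in direction $-V$ therefore increases $I_K$ at rate at most $20K\rho/d\le\lambda d/8$.

Averaging over $U$ gives $DH[V]\ge-\lambda d/8$ at $J'$. Hence $DF[V]\ge\lambda d/(8\Lambda)\ge\gamma$. ∎

### A.2 The Noisy Tournament

Fix $i$ and $r<N$. Let $\Phi(s)$ be the probability over $\xi$ that $i$ finishes in the top $r$ when the score vector is $s$. This function is $C^1$, because it is the convolution of a bounded function with a density whose gradient is integrable. Put $\Phi_k=(\partial_i+\partial_k)\Phi$ for $k\ne i$.

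**Lemma A.1.** *We have $0\le\Phi_k\le1/b$, and $\Phi_k(s')\le\exp(4\|s-s'\|_\infty/b)\,\Phi_k(s)$ for all $s,s'$.*

*Proof.* Let $O_1\ge\dots\ge O_{N-2}$ be the noisy scores of the agents other than $i$ and $k$, with $O_0=\infty$ and $O_{N-1}=-\infty$. Agent $i$ is in the top $r$ exactly when she beats $k$ and exceeds $O_r$, or loses to $k$ and exceeds $O_{r-1}$.

Raising $s_i$ and $s_k$ together is equivalent to lowering these two thresholds. With $\psi$ and $\Psi$ the Laplace density and distribution function, this gives
$$\Phi_k(s)=\mathbb E\Big[\psi(O_r-s_i)\Psi(O_r-s_k)+\psi(O_{r-1}-s_i)\big(1-\Psi(O_{r-1}-s_k)\big)\Big],$$
where terms with an infinite threshold are zero. The first claim follows from $\psi\le1/(2b)$.

The logarithms of $\psi$, $\Psi$ and $1-\Psi$ are $(1/b)$-Lipschitz. For fixed noise, each argument above moves by at most $2\|s-s'\|_\infty$ when $s$ is replaced by $s'$. This proves the second claim. ∎

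*Proof of Proposition 5.3.* By Hoeffding's inequality, the empirical matrix of $\ell$ independent pairs is within $\gamma/4$ of its mean except with probability
$$\beta=2c^2\exp(-\gamma^2\ell/(8c^4)).$$

**Accuracy.** Except with probability $N^2\beta+N\exp(-\gamma\ell/b)\le\eta$, every $\hat J_e$ is within $\gamma/4$ of its mean and every $|\xi_j|$ is at most $\gamma\ell$. Also, $\varphi(y)$ is always within $\gamma\ell$ of $\max\{y,0\}$. On this event,
$$|\Lambda(s_j+\xi_j)/\ell-q_j|\le3\Lambda\gamma+\varepsilon/4\le\varepsilon/2$$
for all $j$, so the ranking is accurate.

**Incentives.** Condition on $x_i=x$. The other agents' signal profiles remain independent across questions. Let $J_k^*$ be the mean of $\hat J_{ik}$ when $i$ is truthful. Let $\theta_{a'a}$ be the fraction of the signals $a$ in batch 0 that $x'$ reports as $a'$, choosing the columns of absent signals arbitrarily. Under $x'$, the empirical matrix $\hat J'_{ik}$ has mean $\theta J_k^*$.

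*Case 1: $\theta$ is far.* Except with probability $2N\beta$, all the matrices $\hat J_{ik}$ and $\hat J'_{ik}$ are within $\gamma/4$ of their means. Then (R2) gives $F(\hat J'_{ik})\le\max\{F(\hat J_{ik}),0\}$ for all $k$, so the misreport raises no weight. Since $\Phi_k\ge0$, it does not raise $\Phi$. The gain is at most $2N\beta\le\eta$.

*Case 2: $\theta$ is not far.* Relabeling $x'$ leaves the weights unchanged, so we may assume that $\theta$ is near. For every $k$ such that $J_k^*$ is weak, replace the weight of $\{i,k\}$ by zero. Under either report, this changes the tournament with probability at most $N\beta$. Call the remaining peers strong.

In this modified tournament, correct the false entries of batch 0 one at a time. The channel stays near throughout. Consider the step that corrects question $t$ from $a'$ to $a$, and let $\theta$ now denote the channel before that step.

Let $J_k^0$ and $s^0$ be the empirical matrices and scores obtained by resetting everyone's report on $t$ to the signal 1. They depend only on the other questions. Except with probability $N\beta$, every $J_k^0$ is within $\gamma/4+2/\ell\le\gamma/2$ of $\theta J_k^*$. Fix signals on the other questions for which this holds, and let $v$ be the other agents' signal profile on $t$.

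For a strong peer $k$, let $f_k(v)$ be the change in $\ell F(\hat J_{ik})$ caused by the correction, so that $|f_k|\le2$. The matrices before and after the correction are within $2/\ell$ of $J_k^0$. By (R3), $f_k(v)$ is within $4/(\gamma\ell)\le\gamma/2$ of the derivative of $F$ at $J_k^0$ in direction $(\mathbf 1_a-\mathbf 1_{a'})\mathbf 1_{v_k}^\top$. This direction has mean $V^{J_k^*}_{a,a'}$. Hence
$$\mathbb E_v f_k(v)\ge\gamma/2. \tag{6}$$

We have $|\varphi'-\chi|\le\exp(-\gamma\ell/b)$ almost everywhere. So the weight of $\{i,k\}$ changes by an amount $W_k$ that is within $2\exp(-\gamma\ell/b)$ of $\chi(y_k)f_k(v)$, for some $y_k$ within 2 of $\ell F(J_k^0)$. By the mean value theorem, $\Phi$ changes by
$$\frac1{N-1}\sum_{k\text{ strong}}W_k\Phi_k(s^*)$$
for some $s^*$ with $\|s^*-s^0\|_\infty\le2$.

Put $\pi_k=\chi(\ell F(J_k^0))\,\Phi_k(s^0)\ge0$, which does not depend on $v$. The function $\log\chi$ is $(1/b)$-Lipschitz. Together with Lemma A.1, this shows that $\chi(y_k)\Phi_k(s^*)$ is within a factor $\exp(10/b)\le1+\gamma/4$ of $\pi_k$. Therefore, for every $v$,
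$$W_k\Phi_k(s^*)\ \ge\ \pi_k\big(f_k(v)-\gamma/2\big)-\exp(-\gamma\ell/b).$$

By (6), each correction lowers the expectation of $\Phi$ by at most $N\beta+\exp(-\gamma\ell/b)$. There are at most $\ell$ corrections. The total gain from $x'$ is thus at most
$$2N\beta+\ell\big(N\beta+\exp(-\gamma\ell/b)\big)\le\eta. \qquad ∎$$

### A.3 Sign Tests

*Proof of Lemma 6.1.* **(a)** Fix the reports and an edge $e$. Let $\bar J$ be the empirical matrix of $e$ over all $n$ questions. Under a random layout, $\hat J_e$ has mean $\bar J$.

If the $c$ questions of a block were sampled with replacement, the product of the two signs would have mean $c!\det\bar J$. Sampling without replacement changes this mean by at most $c^2/n\le\gamma/4$.

Exchanging two questions in the layout changes each $Z_e^{(m)}$, and each entry of $\hat J_e$, by at most $4c/\ell$. Apply Azuma's inequality to the martingale that reveals the layout one position at a time. Except with probability $C\exp(-\gamma^2\ell/C)$,
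$$\|\hat J_e-\bar J\|\le\gamma/2\qquad\text{and}\qquad|Z_e^{(m)}-c!\det\bar J|\le\gamma/2\quad(m=1,\dots,4).$$
On this event, if $e$ is active, then (R1) gives $|\det\bar J|\ge\gamma/2$. As $c!\ge2$, all four statistics have the sign of $\det\bar J$, so $g_e=h_e=1$. A union bound over the edges finishes the proof.

**(b)** Let $e=\{i,k\}$. Given the layout, the block terms are independent variables in $\{-1,0,1\}$. By (1), their means are at most $|\det P_k|$ in absolute value. Each is therefore within total variation distance $|\det P_k|/2$ of a symmetric variable.

The sign of a sum of independent symmetric variables has mean zero. Hence $|\mathbb E\operatorname{sign}Z_e^{(m)}|\le n|\det P_k|$. By independence of the batches, $|\mathbb Eg_e|\le n^2(\det P_k)^2$.

If $x$ is not rich, then some signal is missing from $x$ on batch 1 or on batch 2. By (1), all block terms in that batch are symmetric, so $\mathbb Eg_e=0$. The argument for $h_e$ is identical. ∎

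### A.4 Balancing the Ranks

*Proof of Lemma 6.2.* **(a)** Each $D_j^\pm$ is a difference of two unit vectors. So the coordinates of each $B_e$, and of $R$, sum to zero, and each row of $L$ sums to 1. Summing (2) over the agents gives
$$\sum_iL_i=\sum_i\Pi_i(0)+R-h_{e^\circ}R-(1-h_{e^\circ})R=(1,\dots,1).$$

If $D_j^\pm\ne0$, then $e_j^\pm$ is active. On a good layout this gives $A_j=\Pi_j(w)$ for all $j$, and so $R=0$. On such a layout we also have $(1-h_{e^\circ})B_e=0$ for every $e$. Indeed, either some edge is active and $h_{e^\circ}=1$, or no edge is active and all $B_e$ vanish. Thus $L=\Pi(w)$.

Entries and partial sums of $D_j^\pm$ lie in $[-1,1]$. For each fixed entry or partial sum, we therefore have $\sum_e|B_e|\le2N$ and $|R|\le2N$. The corresponding quantity for $L_i-\Pi_i(w)$ is at most $4+N+2N\le5N$ in absolute value.

**(b)** Suppose first that $\kappa\ge1/(2n^2)$. By part (a) and Lemma 6.1(a), $\mathbb E\langle L_i\rangle_r$ is within $5N\eta$ of $\mathbb E\langle\Pi_i(w)\rangle_r$ under either report. By Proposition 5.3, the gain is at most $10N\eta+\eta\le22Nn^2\eta\kappa$.

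Now suppose that $\kappa<1/(2n^2)$, and fix any report of agent $i$. Given the layout, the five batches are independent of one another and of $\xi$. For $e\ni i$, Lemma 6.1(b) gives $\mathbb Eg_e\le1/2$. Hence $g_e\ne1$ with probability at least $1/4$, even conditionally on the layout and batch 0. Applying this to $e_i^+$ yields
$$\Pr(i\text{ has an active edge})\le4\Pr(\text{the layout is bad})\le4\eta. \tag{7}$$

The terms $\Pi_i(0)+g_{e_i^-}D_i^-$ do not depend on $i$'s report. The rest of $\langle L_i\rangle_r$ is the sum, over $e\ni i$, of the three products
$$g_e\cdot\mathbf 1[e=e_i^+]\langle D_i^+\rangle_r,\qquad -h_e\cdot\tfrac12\mathbf 1[e=e^\circ]\langle R\rangle_r,\qquad -g_e\cdot\tfrac12(1-h_{e^\circ})\langle B_e\rangle_r .$$
Besides $\xi$ and the layout, the second factors depend only on batch 0, on batches $0,1,2$, and on batches $0,3,4$, respectively. Given the layout, each test is therefore independent of the factor it multiplies. By Lemma 6.1(b), its conditional mean is at most $n^2\kappa$ in absolute value.

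Summed over $e\ni i$, the expected absolute values of the second factors are at most $4\eta$, $N\eta$ and $2N\eta$, respectively. The first bound follows from (7). The other two hold because these factors vanish on good layouts.

Thus, under every report, $\mathbb E\langle L_i\rangle_r$ lies within $5Nn^2\eta\kappa$ of a number that does not depend on the report. The gain is at most $10Nn^2\eta\kappa$. ∎

### A.5 The Strict Lottery

*Proof of Lemma 6.3.* For $z\in\Sigma^n$, let $u(z)$ be the vector with coordinates $\operatorname{sgn}(z|_T)\operatorname{sgn}(z|_{T'})$. The coordinates are indexed by pairs $(T,T')$ of disjoint ordered $c$-tuples of distinct questions. This vector is invariant under relabeling, has Euclidean norm at most $n^c$, and is nonzero exactly when $z$ is rich. By (1), $\mathbb Eu(x_k)=\kappa_ku(x)$.

Following the spherical scoring rule, define for $j\ne k$
$$y_{jk}=\frac{u(\hat x_j)\cdot u(\hat x_k)}{n^c\,\|u(\hat x_j)\|_2}\in[-1,1],$$
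with $y_{jk}=0$ if $u(\hat x_j)=0$. Charge each of these rewards to the uninvolved agents by setting
$$Y_j=\frac1{N-1}\sum_{k\ne j}y_{jk}-\frac1{(N-1)(N-2)}\sum_{\substack{k,k'\ne j\\k\ne k'}}y_{kk'} .$$
Then $\sum_jY_j=0$ and $|Y_j|\le2$. So
$$Q_{jr}=\frac1N+\frac{Y_j}{4N}\big(\mathbf 1[r=1]-\mathbf 1[r=N]\big)$$
is doubly stochastic, with entries at least $1/(2N)$. For $r<N$ we have $\langle Q_i\rangle_r=r/N+Y_i/(4N)$. Only the first sum in $Y_i$ depends on $i$'s report.

It suffices to show that a report $x'$ that is not a relabeling of $x$ lowers each $\mathbb Ey_{ik}$ by at least $\kappa_k/(2n^{4c})$. If $x$ is not rich, then $\kappa_k=0$ and $\mathbb Ey_{ik}=0$ for every report. So assume that $x$ is rich, and write $u=u(x)$ and $u'=u(x')$.

We claim that $u'\ne u$. Any two questions on which $x$ differs lie together in the tuple $T$ of some nonzero coordinate of $u$. If $u'=u$, then $x'$ also differs on every such pair. Since $x$ uses all $c$ signals, this forces $x'$ to be a relabeling of $x$, which proves the claim.

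The loss in $\mathbb Ey_{ik}$ is
$$\kappa_kn^{-c}\big(\|u\|_2-u\cdot u'/\|u'\|_2\big),$$
where the quotient is read as zero if $u'=0$. If $u\cdot u'\le0$, the bracket is at least 1. Otherwise $u$ and $u'$ are not parallel, since they are distinct and have entries in $\{-1,0,1\}$. The bracket then equals
$$\frac{\|u\|_2^2\|u'\|_2^2-(u\cdot u')^2}{\|u'\|_2\,\big(\|u\|_2\|u'\|_2+u\cdot u'\big)}\ \ge\ \frac1{2n^{3c}},$$
because the numerator is a positive integer. ∎

### A.6 Lower Bounds

We use the following Dawid–Skene priors [4]. Each question has a uniform hidden state in $\Sigma$. Independently, each agent $j$ observes the state with probability $p_j$, and otherwise observes a uniform signal. Then $\det J_{ik}=c^{-c}(p_ip_k)^{c-1}$, so the DMI qualities satisfy
$$q_i-q_j=\frac{p_i^{c-1}-p_j^{c-1}}{c^c(N-1)}\sum_{k\ne i,j}p_k^{c-1}. \tag{8}$$

*Proof of Theorem 4.2.* The function $f(\mu)=\mathbb E(-1)^{\mathrm{rank}_1}$ is a polynomial in $\mu$ of degree at most $n$. Because the mechanism is pairwise, the derivatives of $f$ along the kernel of the linear map $\mu\mapsto(J_{ik})$ vanish in the interior of the simplex. They therefore vanish on its affine hull. Composing with an affine right inverse of this map expresses $f$ as a polynomial of degree at most $n$ in the matrices $J_{ik}$. On the priors above, $f$ thus has degree at most $2n$ in the $p_j$.

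Set $p_1=1/2$, and give $\lceil N/2\rceil$ other agents $p_j=1$. Let the parameters of the remaining $M=\lfloor N/2\rfloor-1$ agents be $z\in\{0,1\}^M$. By (8), $|q_1-q_j|\ge2^{-c-1}c^{-c}>\varepsilon$ for all $j\ne1$. With probability greater than $1/2$, agent 1 therefore has rank $\lceil N/2\rceil+1+\sum_jz_j$.

It follows that $(-1)^{\sum_jz_j}f$ has a constant nonzero sign on $\{0,1\}^M$. As in the classical bound for parity [12], its sum over the cube would be zero if $f$ had degree below $M$. Hence $2n\ge M\ge(N-3)/2$. ∎

*Proof of Proposition 6.5.* **(a)** Let $f(J)$ be the probability that agent 1 wins under the prior $J$. Let $f_0$ be its value when both agents always observe the signal 1. When one agent's signal is constant, the other can simulate any marginal from any other, so $f$ does not depend on her marginal. Agent 1 can always report 1, which gives $f(J)\ge f_0$. The same deviation by agent 2 gives $f(J)\le f_0$.

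**(b)** We use the following consequence of [8, Theorem B]. *If a polynomial $f$ on $\Delta$ vanishes on product distributions and satisfies $f(\theta U)\le f(U)$ for all $U$ and all channels $\theta$, then it vanishes on all singular matrices.*

Take a singular $J$ with $I(J)>2\varepsilon$, and let $\nu$ and $\nu'$ be its row and column marginals. Consider priors in which agents 1 and 2 have joint law $U$, and agent 3 is independent with law $\nu$.

The probability that agent 1 is not last is a polynomial in $U$. By rank-truthfulness, it does not increase under $U\mapsto\theta U$. Its value at the product of the marginals of $U$ is also a polynomial in $U$. This second polynomial depends only on the column marginal, because product distributions with the same column marginal are images of each other under channels.

Apply the cited theorem to the difference of the two polynomials. It shows that agent 1 is as likely to be last when $U=J$ as under the product prior $\nu\otimes\nu'\otimes\nu$. The same holds for agent 2, and hence for agent 3.

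When $U=J$, we have $q_1=q_2>\varepsilon$ and $q_3=0$. So agent 3 is last with probability at least $1-\delta$, both there and under the product prior. Exchanging the roles of agents 1 and 3 shows that agent 1 is also last with probability at least $1-\delta$ under the same product prior. This is impossible for $\delta<1/2$.

**(c)** Let $\mu_0$ be the prior with all $p_k=1/2$. Let $\mu_j$ differ from it only in having $p_j=1/2-\zeta$. By (8), there is $\zeta=O_c(\varepsilon)$ such that under $\mu_j$, agent $j$ trails all the others by more than $\varepsilon$. An accurate mechanism therefore identifies $j$ with probability at least $2/3$.

Conditioning on the hidden state and bounding relative entropy by the $\chi^2$ divergence gives $\mathrm{KL}(\mu_j\|\mu_0)\le2c\zeta^2$. Fano's inequality then yields
$$\tfrac23\log N\le2c\zeta^2n+\log2 .$$
Since $\tfrac23\log3>\log2$, we obtain $n=\Omega_c(\varepsilon^{-2}\log N)$ for all $N\ge3$. ∎
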